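# PYRAMIDS OVER PARALLELOTOPES SUFFICE: THE CANCELLING NET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two hidden ReLU layers represent every continuous piecewise linear (CPWL) function. Zimmermann's Caterpillar Net proves this by writing the support function of a simplex in terms of support functions of pyramids over parallelotopes. We ask whether such pyramids can add up to the simplex itself. They can: in every dimension, the indicator function of every polytope is an integer combination of indicator functions of pyramids over parallelotopes. Consequently, every CPWL function has a two-hidden-layer network whose second-layer values cancel in pairs at every input, leaving only the correct output. For the maximum of $N$ inputs, such cancellation requires first-layer width $\Omega(N^3)$, although $O(N^2)$ suffices without it.

## 1 Introduction

A shallow network for the maximum adds and subtracts many neuron values. Does the answer have to emerge from arithmetic among unrelated numbers, or can the wrong values simply cancel one against another? We approach this question through polytopes. Write

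$$
\max\nolimits_N(x):=\max_{1\le i\le N}x_i,\qquad \sigma(t):=\max(0,t),\qquad h_P(x):=\max_{p\in P}\langle p,x\rangle,
$$

and let $\mathbf 1_P$ be the indicator function of a polytope $P$. The function $\max_N$ is the support function of a simplex. Following Brunck et al. (2026), we call a pyramid over a parallelotope a *paramid*. Its support function needs only two hidden layers.

**Theorem** (Brunck et al., 2026; Zimmermann, 2026). *For every $N$, the function $\max_N$ is a linear combination of support functions of paramids. Hence two hidden ReLU layers represent every CPWL function.*

The reduction to maxima is due to Wang and Sun (2005). Hertrich et al. (2023) conjectured that maxima need logarithmic depth. Bakaev et al. (2026) refuted this by cutting a tetrahedron into four paramids, and Rueß et al. (2026) reached further arities by computation.

The constructions for general $N$ retain less geometry than that subdivision. Zimmermann's signed caterpillar sum has coefficients $\pm1/N!$ and agrees with the maximum modulo support functions of lower-dimensional polytopes. Brunck et al. come closest to our question. They equate a signed sum of paramids, almost everywhere, with a weighted sum of simplices and Minkowski sums of smaller simplices. They then pass to support functions to discard the Minkowski sums. To our knowledge, an identity for the simplex alone was known only in dimensions at most three.

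We have two goals:

1. Lift the theorem above from support functions to the polytopes themselves.
2. Decide whether the first layer of the Caterpillar Net can support the lifted identity.

Fix a first layer $\Phi(x)=\sigma(W_1x+b_1)$ of width $h_1$. A *unit* is a function $u=\max(s,t)$, where $s$ and $t$ are affine functions of $(x,\Phi(x))$. A *cancelling net* for $f$ consists of units $u_1,\dots,u_R$ and signs $\varepsilon_k\in\{-1,1\}$ such that

$$
\varphi(f(x))=\sum_{k=1}^R\varepsilon_k\,\varphi(u_k(x))\qquad\text{for every }x\text{ and every }\varphi:\mathbb R\to\mathbb R. \tag{1}
$$

Equivalently, at every input the values of the positive units are a rearrangement of the values of the negative units together with $f(x)$. Since $u=t+\sigma(s-t)$, and pairs of neurons can carry affine terms, the single case $\varphi=\mathrm{id}$ gives an ordinary two-hidden-layer ReLU network.

**Theorem 1** (Paramids span). *For every polytope $P\subseteq\mathbb R^d$ there are paramids $Q_1,\dots,Q_R$ of dimension at most $d$ and signs $\varepsilon_k\in\{-1,1\}$ such that*

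$$
\mathbf 1_P=\sum_{k=1}^R\varepsilon_k\mathbf 1_{Q_k}\qquad\text{at every point of }\mathbb R^d. \tag{2}
$$

*If $P$ has rational vertices, the $Q_k$ can be chosen with rational vertices.*

Identity (2) has no remainder and no fractional coefficients, and no piece has to be translated. Thus every additive functional of indicator functions, with values in any abelian group, is determined by its values on paramids.

**Theorem 2** (Cancelling net). *Every CPWL function $f:\mathbb R^d\to\mathbb R$ has a cancelling net whose units have the form*

$$
u=\max\Bigl\{a,\ b+\sum_{j=1}^{d}\sigma(c_j)\Bigr\} \tag{3}
$$

*with affine functions $a,b,c_1,\dots,c_d$.*

**Theorem 3** (First-layer width). *Let $N\ge5$. In a cancelling net for $\max_N$, every set of five coordinates contains the support of a first-layer weight vector with at least three nonzero entries. In particular,*

$$
h_1\ge\frac1{10}\binom N3. \tag{4}
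$$

*Remark (small arities).* For $N\le4$, a knockout tournament is a cancelling net with one unit. Every first-layer neuron of the Caterpillar Net reads at most two inputs. Its first layer therefore supports a cancelling net exactly when $N\le4$, whatever second layer is used.

## 2 The cancelling net

We use two elementary facts. For reals $s,t$, their maximum $u$, and any function $\varphi$,

$$
\varphi(\min(s,t))=\varphi(s)+\varphi(t)-\varphi(u), \tag{5}
$$

$$
u^2=(s+t)u-st. \tag{6}
$$

Equation (5) reduces Theorem 2 to convex functions. Equation (6) leads to the lower bound in Section 4.

**Definition 4** (Paramid and height function). Let $p,q,\ell_1,\dots,\ell_{k-1}\in\mathbb R^d$, with $q-p,\ell_1,\dots,\ell_{k-1}$ linearly independent. The $k$-dimensional *paramid* with apex $p$ and base $Z$ is

$$
Q:=\operatorname{conv}(\{p\}\cup Z),\qquad Z:=q+\sum_{j=1}^{k-1}[0,\ell_j].
$$

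The choice of apex is part of the data. Points count as paramids of dimension zero. If $k=d$, the *height function* $\lambda_Q$ is the affine function equal to $0$ at $p$ and to $1$ on $Z$.

The support function of this paramid is

$$
h_Q(x)=\max\Bigl\{\langle p,x\rangle,\ \langle q,x\rangle+\sum_j\sigma(\langle\ell_j,x\rangle)\Bigr\}. \tag{7}
$$

The following standard consequence of the Euler characteristic turns identities of polytopes into cancelling nets.

**Lemma 5** (Transfer). *If nonempty polytopes $P_k$ and integers $n_k$ satisfy $\sum_kn_k\mathbf 1_{P_k}=0$, then $\sum_kn_k\varphi(h_{P_k}(x))=0$ for all $x$ and $\varphi$.*

**Proof of Lemma 5.** There is a linear functional on the span of the indicator functions of polytopes that takes the value $1$ on every nonempty polytope (Barvinok, 2002, Section I.7). Multiply the relation by the indicator function of $\{p:\langle p,x\rangle\ge c\}$ and apply this functional. This gives

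$$
\sum_{k:\ h_{P_k}(x)\ge c}n_k=0\qquad(c\in\mathbb R).
$$

Comparing $c$ with a slightly larger number shows that the $n_k$ with $h_{P_k}(x)=c$ sum to zero. ∎

**Proof of Theorem 2, assuming Theorem 1.** A CPWL function on a closed convex domain is a finite minimum of finite maxima of affine functions (Ovchinnikov, 2002). Write $f=\min(g_1,\dots,g_m)$ accordingly. Iterating (5) gives

$$
\varphi\circ f=\sum_{\varnothing\ne J\subseteq\{1,\dots,m\}}(-1)^{|J|+1}\,\varphi\circ\max_{j\in J}g_j.
$$

Each maximum on the right has the form $x\mapsto h_P(x,1)$ for a polytope $P\subseteq\mathbb R^{d+1}$. Expand $P$ by (2) and apply Lemma 5. By (7), the resulting units have the form (3). ∎

The freedom in $\varphi$ extends the result beyond piecewise linear functions.

**Corollary 6** (Piecewise polynomials). *Let $k\ge1$. Let $F$ be continuous on a triangulated $d$-dimensional polytope and polynomial of degree at most $k$ on each simplex. Then $F$ is a linear combination of $k$-th powers of units (3).*

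**Proof of Corollary 6.** On each simplex, $F$ is a unique homogeneous form of degree $k$ in the barycentric coordinates. Continuity makes the coefficients agree on common faces, so $F$ is a form of degree $k$ in the hat functions of the triangulation. Such forms are spanned by $k$-th powers of linear combinations of hat functions. Each such combination extends to a CPWL function on $\mathbb R^d$ through its min–max representation. Apply Theorem 2 with $\varphi(t)=t^k$. ∎

For $k=2$ we have $u^2=t\sigma(t)-t\sigma(-t)+(s+t)\sigma(s-t)$. Hence a ReLU layer followed by one layer of gated neurons $a\cdot\sigma(b)$ represents every such piecewise quadratic function. In contrast, two hidden layers of positive powers of the ReLU do not represent all continuous piecewise quadratic functions when $d\ge3$ (arXiv:2612.12557, Section 3.2).

## 3 Why paramids span every polytope

The proof does not assume the two-hidden-layer theorem. Its geometric ingredient is that paramids can be stacked. Let $Q\subseteq\mathbb R^{d-1}$ be a full-dimensional paramid with apex $p$ and base $Z$. For an affine function $\alpha$ and $t>0$, consider

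$$
\{(y,z)\in\mathbb R^{d-1}\times\mathbb R:\ y\in Q,\ \ \alpha(y)\le z\le\alpha(y)+t\lambda_Q(y)\}. \tag{8}
$$

This is a paramid with apex $(p,\alpha(p))$ and base $\{(y,\alpha(y)+\theta):y\in Z,\ 0\le\theta\le t\}$. Its height function is $(y,z)\mapsto\lambda_Q(y)$.

For example, a triangle with barycentric coordinates $\beta_1,\beta_2,\beta_3$ is a paramid in three ways, with heights $\lambda_i=1-\beta_i$. Since $\beta_1=\frac12(\lambda_2+\lambda_3-\lambda_1)$, the tetrahedron $0\le z\le\beta_1(y)$ over this triangle is, almost everywhere, two paramids minus a third.

In higher dimensions, stacking will give a weaker conclusion: modulo paramids, a simplex depends polynomially on its vertices. We will then show that such polynomial information can always be matched by boxes.

**Differences and moments.** For a finite-dimensional $\mathbb Q$-vector space $W$, let $\mathbb Z[W]$ be the ring with basis $X^w$, $w\in W$, and product $X^vX^w=X^{v+w}$. Let $I$ be the ideal generated by all $X^w-1$. Let $I_w$ be the ideal generated by the elements $X^{tw}-1$ with $t\in\mathbb Q$. Then

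$$
I=I_{w_1}+\dots+I_{w_k}\qquad\text{whenever }w_1,\dots,w_k\text{ span }W. \tag{9}
$$

For $\rho=\sum_jn_jX^{w_j}$ and a function $g$ on $W$, put $g(\rho):=\sum_jn_jg(w_j)$.

The next lemma belongs to the classical theory of polynomial maps on groups (Passi, 1979). Our use of ideals in the group ring of a group of shears resembles that of Putman and Snowden (2023). Replacing division by dilation, as in Step 8.4, is a classical device (Jessen and Thorup, 1978; McMullen, 1989).

**Lemma 7** (Moments). *Let $L\ge1$.*

*(a) If $\rho\in\mathbb Z[W]$ satisfies $g(\rho)=0$ for every polynomial $g$ of degree less than $L$, then $\rho\in I^L$.*

*(b) For every $c\in\mathbb Q$ there are finitely many $n_j\in\mathbb Z$ and $t_j\in\mathbb Q$ with $\sum_jn_jt_j^k=c$ for all $1\le k<L$.*

**Proof of Lemma 7.** (a) Taking $g=1$ gives $\rho\in I$. Suppose that $\rho\in I^k$ with $1\le k<L$. Modulo $I^{k+1}$, the products $\prod_{i=1}^k(X^{w_i}-1)$ generate $I^k$ as a group, and they are symmetric and additive in each $w_i$. Tensor products of $\mathbb Q$-vector spaces over $\mathbb Z$ and over $\mathbb Q$ agree, so these products define a surjective homomorphism

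$$
\theta:\operatorname{Sym}^kW\longrightarrow I^k/I^{k+1}.
$$

The moment map $X^w\mapsto w^k\in\operatorname{Sym}^kW$ vanishes on $I^{k+1}$ and sends $\theta(\omega)$ to $k!\,\omega$. It is therefore injective on $I^k/I^{k+1}$. It vanishes on $\rho$ by assumption, so $\rho\in I^{k+1}$.

(b) In $\mathbb Z[\mathbb Q]$, the element $(X^t-1)(X^1-1)^{k-1}$ has $k$-th moment $k!\,t$, and its lower moments vanish. Use these elements to prescribe the moments of orders $1,\dots,L-1$ in turn. ∎

**Avoiding prescribed heights.** Let $\mathcal P_d$ be the group generated by the indicator functions of rational polytopes in $\mathbb R^d$, where functions that agree almost everywhere are identified. Let $\mathrm{Aff}_d$ be the $(d+1)$-dimensional space of rational affine functions. The induction needs some freedom in the height functions, so we prove the following stronger statement.

**Theorem 8** (Generation with generic heights). *Let $d\ge1$, and let $\mathcal H$ be a finite set of proper linear subspaces of $\mathrm{Aff}_d$. Then $\mathcal P_d$ is generated by the $d$-dimensional rational paramids whose height functions lie in no member of $\mathcal H$.*

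**Proof of Theorem 8.** Call these paramids *allowed*, and let $\mathcal Y\subseteq\mathcal P_d$ be the subgroup they generate. We use induction on $d$. Step 8.1 treats boxes and settles $d=1$. Steps 8.2 and 8.3 derive polynomiality from the induction hypothesis. Step 8.4 combines the two.

**Step 8.1 (Boxes).** Choose rational linear coordinates $x_1,\dots,x_d$ such that

$$
\text{no }H\in\mathcal H\text{ contains both }1\text{ and one of the }x_i. \tag{10}
$$

This is possible because a proper subspace containing $1$ meets the linear functions in a proper subspace, and finitely many proper subspaces do not cover a $\mathbb Q$-vector space. Let $e_1,\dots,e_d$ be the corresponding basis. A *box* is a product of rational intervals of positive length in these coordinates. Let $\mathcal B\subseteq\mathcal P_d$ be the subgroup generated by boxes.

A rational interior point $p$ cuts a box into $2d$ paramids with apex $p$, one over each facet. Their heights are nonzero multiples of the functions $x_i-p_i$. By (10), each $H\in\mathcal H$ contains $x_i-c$ for at most one value of $c$. We can therefore choose $p$ so that all these paramids are allowed. Hence

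$$
\mathcal B\subseteq\mathcal Y. \tag{11}
$$

For $d=1$ we have $\mathcal B=\mathcal P_1$, which starts the induction. From now on, let $d\ge2$ and assume the theorem in dimension $d-1$.

**Step 8.2 (Stack paramids over a simplex).** Let $\Delta\subseteq\mathbb R^{d-1}$ be the standard simplex. A *chart* is a rational affine coordinate system $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ on $\mathbb R^d$ whose $z$-axis is parallel to some $e_i$. In a chart, for a rational polytope $K\subseteq\mathbb R^{d-1}$ and $\rho=\sum_jn_jX^{\alpha_j}\in\mathbb Z[\mathrm{Aff}_{d-1}]$, put

$$
C(K,\rho)(y,z):=\mathbf 1_K(y)\sum_jn_j\,\mathbf 1[z\le\alpha_j(y)].
$$

This expression is additive in $\mathbf 1_K$ and in $\rho$. If $\rho\in I$, the $n_j$ sum to zero, so $C(K,\rho)\in\mathcal P_d$.

**Claim.** *There is $M\ge1$ such that, in every chart,*

$$
C(\Delta,\rho)\in\mathcal Y\qquad\text{for all }\rho\in I^M. \tag{12}
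$$

Put $m:=|\mathcal H|(d-1)+d$. Use the induction hypothesis to choose, one after another, $m$ expansions into paramids

$$
\mathbf 1_\Delta=\sum_{Q\in\mathcal E_r}n_Q\mathbf 1_Q\quad\text{in }\mathcal P_{d-1}\qquad(1\le r\le m). \tag{13}
$$

When choosing $\mathcal E_r$, avoid every subspace spanned by at most $d-1$ heights from the earlier expansions. These subspaces are proper because $\dim\mathrm{Aff}_{d-1}=d$. As a result, any $d$ heights from $d$ different expansions form a basis of $\mathrm{Aff}_{d-1}$. Put $M:=(\max_r|\mathcal E_r|)^d$.

Now fix a chart with $z$-axis parallel to $e_i$. It identifies $\mathrm{Aff}_{d-1}$ with the functions in $\mathrm{Aff}_d$ that do not depend on $x_i$. These include $1$ and some $x_j$, since $d\ge2$. By (10), each $H\in\mathcal H$ meets this copy of $\mathrm{Aff}_{d-1}$ in a proper subspace, so it contains heights from at most $d-1$ expansions. Thus at least $d$ expansions have no height in any member of $\mathcal H$. Renumber them as $\mathcal E_1,\dots,\mathcal E_d$.

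Let $Q$ belong to one of these expansions. By (8), the function $C\bigl(Q,X^\alpha(X^{t\lambda_Q}-1)\bigr)$ is the indicator of an allowed paramid when $t>0$, and the negative of such an indicator when $t<0$. Hence $C(Q,\rho)\in\mathcal Y$ for every $\rho\in I_{\lambda_Q}$. By (13),

$$
C(\Delta,\rho)\in\mathcal Y\qquad\text{for every }\rho\in J_r:=\prod_{Q\in\mathcal E_r}I_{\lambda_Q}\qquad(1\le r\le d).
$$

It remains to check that

$$
I^M\ \subseteq\prod_{(Q_1,\dots,Q_d)\in\mathcal E_1\times\dots\times\mathcal E_d}\bigl(I_{\lambda_{Q_1}}+\dots+I_{\lambda_{Q_d}}\bigr)\ \subseteq\ J_1+\dots+J_d.
$$

The first inclusion holds because there are at most $M$ factors, each equal to $I$ by (9). For the second, expand the product. Each resulting term selects one entry from every tuple. If every $\mathcal E_r$ had a member $Q_r$ that is never selected, then nothing would be selected from the tuple $(Q_1,\dots,Q_d)$. So all members of some $\mathcal E_r$ are selected, and the term is contained in $J_r$. This proves (12).

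**Step 8.3 (A simplex depends polynomially on its vertices).** Put $W:=(\mathbb Q^d)^{d+1}$. For $w=(v_0,\dots,v_d)\in W$, define

$$
D(w):=\det(v_1-v_0,\dots,v_d-v_0),\qquad
[w]:=\operatorname{sgn}D(w)\cdot\mathbf 1_{\operatorname{conv}\{v_0,\dots,v_d\}}\in\mathcal P_d.
$$

The class $[w]$ is alternating in the vertices. Extend $X^w\mapsto[w]$ additively to a map $\rho\mapsto[\rho]$ on $\mathbb Z[W]$. From here on, $I$ denotes the ideal of this ring. We show that

$$
[\rho]\in\mathcal Y\qquad\text{for all }\rho\in I^L,\quad\text{where }L:=Md(d+1). \tag{14}
$$

The space $W$ has a basis of $d(d+1)$ vectors $b$, each of which moves one vertex along one $e_i$. By (9) and the pigeonhole principle, $I^L\subseteq\sum_bI_b^M$. By alternation, it therefore suffices to show that all $M$-fold differences of

$$
t\longmapsto[v_0+te_i,v_1,\dots,v_d],
$$

with arbitrary rational increments $t_1,\dots,t_M$, lie in $\mathcal Y$.

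An affine map from the boundary of a $(d+1)$-simplex to $\mathbb R^d$ has degree zero over almost every point. Applied to the points $v_0+te_i,v_0,v_1,\dots,v_d$, this gives

$$
[v_0+te_i,v_1,\dots,v_d]=[v_0,\dots,v_d]+\sum_{j=1}^d(-1)^{j+1}[v_0+te_i,v_0,v_1,\dots,\widehat{v_j},\dots,v_d].
$$

The first term on the right is constant in $t$. Consider the $j$-th summand. If it is not identically zero, there is a chart in which the $d$ points $v_a$ with $a\ne j$ are the vertices of $\Delta\times\{0\}$, and $e_i$ is the unit vector in direction $z$. Let $\beta$ be the barycentric coordinate of $v_0$ on $\Delta$. For both positive and negative $t$, the summand equals

$$
\pm\,C(\Delta,X^{t\beta}-1),
$$

with a sign independent of $t$. Its $M$-fold difference is

$$
\pm\,C\Bigl(\Delta,\ X^{t\beta}\prod_{k=1}^M(X^{t_k\beta}-1)\Bigr),
$$

which lies in $\mathcal Y$ by (12). This proves (14).

**Step 8.4 (Match the moments by boxes).** Let $U$ be the finite-dimensional space of rational polynomials on $W$ of degree less than $L$ with zero constant term. Define

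$$
\mu:\mathbb Z[W]\to U^*,\quad\mu(\rho)(g):=g(\rho),\qquad
\mathcal K:=\{\mu(\rho):[\rho]\in\mathcal B\}.
$$

**Claim.** $\mathcal K=U^*$.

We first show that the subgroup $\mathcal K$ is a $\mathbb Q$-subspace. Let $[\rho]\in\mathcal B$, and let $\rho_t$ arise from $\rho$ by replacing each $X^w$ with $X^{tw}$. Then $[\rho_t]\in\mathcal B$ for every $t\in\mathbb Q$, since it is either zero or, up to sign, a dilate of $[\rho]$. Given $c\in\mathbb Q$, choose $n_j,t_j$ as in Lemma 7(b). Evaluating on homogeneous polynomials gives

$$
\mu\Bigl(\sum_jn_j\rho_{t_j}\Bigr)=c\,\mu(\rho).
$$

Thus $\mathcal K$ is a subspace, and it suffices to show that every $g\in U$ annihilated by $\mathcal K$ is zero.

Such a $g$ vanishes at every rational $w$ with $D(w)=0$, because then $[w]=0$. The polynomial $D$ is irreducible. The rational points are Zariski dense in its zero set, as one sees by writing $v_d$ as an affine combination of the other vertices. Hence $g=Dg_1$ for a polynomial $g_1$.

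Take $w\in W$ with $D(w)>0$, let $S$ be its simplex, and let $\eta>0$. Fill $S$ with boxes from a fine grid, leaving volume at most $\eta$ uncovered. Cut the uncovered part into positively oriented rational simplices $w_j$. Then $[w]-\sum_j[w_j]\in\mathcal B$, so

$$
|g(w)|=\Bigl|\sum_jg(w_j)\Bigr|\le d!\,\eta\,\max_{S^{d+1}}|g_1|.
$$

Letting $\eta\to0$ gives $g(w)=0$. So $g$ vanishes at all rational points of a nonempty open set, and $g=0$. This proves the claim.

Finally, let $w\in W$ be arbitrary. By the claim, there is $\rho$ with $[\rho]\in\mathcal B$ and $\mu(\rho)=\mu(X^w)$. Adding a multiple of $X^0$ changes neither $[\rho]$ nor $\mu(\rho)$, so we may assume that the coefficients of $\rho$ sum to $1$. Lemma 7(a) then gives $X^w-\rho\in I^L$. By (11) and (14),

$$
[w]=[\rho]+[X^w-\rho]\in\mathcal Y.
$$

Simplices generate $\mathcal P_d$, so $\mathcal Y=\mathcal P_d$. ∎

**Proof of Theorem 1.** We use induction on $k=\dim P$. Points are paramids, so let $k\ge1$. A triangulation writes $\mathbf 1_P$ as an integer combination of indicator functions of simplices of dimension at most $k$. Injective affine maps preserve paramids, so it suffices to treat the standard simplex in $\mathbb R^k$.

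By Theorem 8, its indicator function agrees almost everywhere with an integer combination of rational paramids. Consider the arrangement of all facet hyperplanes of the polytopes involved. The difference of the two functions is constant on each relatively open cell, and it vanishes on the full-dimensional cells and on the unbounded cells. It is therefore an integer combination of indicator functions of rational polytopes of dimension less than $k$. The induction hypothesis applies to these.

Repeating terms turns integer coefficients into signs. If $P$ is rational, all the simplices and affine maps can be chosen rational. ∎

## 4 Network size

We now prove Theorem 3, using essentially the case $\varphi(t)=t^2$ of (1). Localizing to a few inputs and then counting follows Safran (2026). Evaluating at nested indicator vectors follows the set-function viewpoint of Grillo et al. (2025).

**Proof of Theorem 3.** Fix a cancelling net for $\max_N$ and a set $S$ of five coordinates. Suppose that every first-layer weight vector supported in $S$ has at most two nonzero entries. We derive a contradiction.

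**Step 3.1 (Reduce to five inputs).** Let $\Lambda\subseteq\mathbb R^N$ be the subspace on which the coordinates in $S$ are equal. Choose $\xi\in\Lambda$ such that this common value $c$ exceeds all other coordinates, and such that $\xi$ lies on no first-layer hyperplane except those containing $\Lambda$.

A hyperplane containing $\Lambda$ has zero bias, and its normal is supported in $S$ with coordinate sum zero. By our assumption, it is a hyperplane $x_i=x_j$ with $i,j\in S$. Put

$$
z_E(x):=\min_{i\in E}x_i\qquad(E\subseteq S,\ |E|\in\{1,2\}).
$$

For small $x\in\mathbb R^S$, every unit satisfies

$$
u_k(\xi+x)=u_k(\xi)+u_k'(x),\qquad u_k'=\max(s_k',t_k'),
$$

where $s_k'$ and $t_k'$ are linear combinations of the $z_E$. If the two arguments of $u_k$ differ at $\xi$, we take $s_k'=t_k'$.

Apply (1) with $\varphi(t)=(t-c)^2$ on a sufficiently small interval around $c$, and $\varphi=0$ elsewhere. For small $x$, and then for all $x\in\mathbb R^S$ by homogeneity, we obtain

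$$
\max\nolimits_5(x)^2=\sum_{k:\ u_k(\xi)=c}\varepsilon_k\,u_k'(x)^2.
$$

By (6), there are positively homogeneous CPWL functions $f_E$ with

$$
\max\nolimits_5(x)^2=\sum_Ez_E(x)f_E(x). \tag{15}
$$

**Step 3.2 (Evaluate on nested sets).** For $A\subseteq S$, let $e_A$ be its indicator vector, and put $\psi_A:=\sum_{E\subseteq A}f_E$. We show that

$$
\psi_A(e_B)+\psi_B(e_A)=2\qquad(\varnothing\ne A\subseteq B\subseteq S). \tag{16}
$$

Evaluating (15) at $e_A$ gives $\psi_A(e_A)=1$, which settles $A=B$.

For $A\subsetneq B$, restrict to the quadrant $x=se_A+te_B$ with $s,t\ge0$. There $z_E=s\,\mathbf 1[E\subseteq A]+t\,\mathbf 1[E\subseteq B]$, so (15) becomes

$$
(s+t)^2=s\,\psi_A+t\,\psi_B.
$$

On each sector where both functions are linear, comparing coefficients gives $\psi_A=s+\gamma t$ and $\psi_B=(2-\gamma)s+t$ for some $\gamma$. Continuity forces neighboring sectors to have the same $\gamma$. Evaluating on the two boundary rays gives (16).

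**Step 3.3 (Average and count).** For $0\le a\le b\le5$, choose a pair $A\subseteq B\subseteq S$ with $|A|=a$ and $|B|=b$ uniformly at random. Put

$$
p_b(a):=\mathbb E\,\psi_A(e_B),\qquad q_a(b):=\mathbb E\,\psi_B(e_A).
$$

Given $B$ and $E\subseteq B$, the probability that $E\subseteq A$ is $\binom a{|E|}/\binom b{|E|}$. Thus $p_b$ is given by a polynomial in $a$ of degree at most two that vanishes at $0$.

Given $A$ and $E$, the probability that $E\subseteq B$ is $\binom{b-a}{j}/\binom{5-a}{j}$, where $j=|E\setminus A|\le2$. Thus $q_a$ is given by a polynomial in $b$ of degree at most two.

By Step 3.2,

$$
p_b(a)+q_a(b)=2,\qquad p_b(b)=q_b(b)=1\qquad(1\le a\le b\le5).
$$

Consider the polynomial

$$
G(b):=b(2-b)\bigl(2-q_1(b)\bigr)+\frac{b(b-1)}2\bigl(2-q_2(b)\bigr).
$$

It has degree at most four, and $G(0)=0$. Moreover, $G(1)=2-q_1(1)=1$. For $2\le b\le5$, interpolating $p_b$ at $0,1,2$ gives

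$$
G(b)=b(2-b)\,p_b(1)+\frac{b(b-1)}2\,p_b(2)=p_b(b)=1.
$$

So $G-1$ has five roots and is identically zero. This contradicts $G(0)=0$.

Hence every set of five coordinates contains the support of a first-layer weight vector with at least three nonzero entries. One such support lies in at most $\binom{N-3}2$ sets of size five. Therefore

$$
h_1\ge\binom N5\Big/\binom{N-3}2=\frac1{10}\binom N3. \qquad ∎
$$

## 5 Conclusion

The two-hidden-layer theorem is a consequence of an exact identity among polytopes, and this identity needs no shapes beyond those in the Caterpillar Net. It does need new directions: from five inputs on, pairwise comparisons are insufficient. Our proof gives no useful bound on the number of paramids, and we do not know whether a cancelling net for $\max_N$ can have a first layer of polynomial width. We also leave open whether the signs in Theorem 1 can be avoided, that is, whether a simplex of dimension at least four can be cut into paramids.

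## References

E. Bakaev, F. Brunck, C. Hertrich, J. Stade, and A. Yehudayoff. Better neural network expressivity: Subdividing the simplex. *STOC*, 2026. arXiv:2505.14338.

A. Barvinok. *A Course in Convexity*. American Mathematical Society, 2002.

F. Brunck, C. Hertrich, K. Rueß, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

*Exact neural representation of piecewise polynomials: Optimal depth and function spaces.* arXiv:2612.12557, 2026.

M. Grillo, C. Hertrich, and G. Loho. Depth-bounds for neural networks via the braid arrangement. *NeurIPS*, 2025.

C. Hertrich, A. Basu, M. Di Summa, and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. *SIAM Journal on Discrete Mathematics* 37, 2023.

B. Jessen and A. Thorup. The algebra of polytopes in affine spaces. *Mathematica Scandinavica* 43, 1978.

P. McMullen. The polytope algebra. *Advances in Mathematics* 78, 1989.

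S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie* 43, 2002.

I. B. S. Passi. *Group Rings and Their Augmentation Ideals*. Lecture Notes in Mathematics 715, Springer, 1979.

A. Putman and A. Snowden. The Steinberg representation is irreducible. *Duke Mathematical Journal* 172, 2023.

K. Rueß, G. Averkov, F. Brunck, M. Grillo, C. Hertrich, G. Loho, J. Stade, M. Stargalla, M. Sun, and M. Winter. Shallower ReLU network representations via exact linear algebra. arXiv:2607.21651, 2026.

I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.

S. Wang and X. Sun. Generalization of hinging hyperplanes. *IEEE Transactions on Information Theory* 51, 2005.

J. P. Zimmermann. Two hidden layers suffice: The Caterpillar Net. arXiv:2610.26795, 2026.
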